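# High-Dimensional Convex-Concave Stackelberg Games Need $\varepsilon^{-4}$ Stochastic Gradients, and $\varepsilon^{-8}$ with Many Linear Coupling Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A min-max Stackelberg game is convex-concave if the follower's problem is concave and the leader's marginal function is convex. Goktas, Prakash, and Greenwald state that such games can be solved to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-4})$ stochastic gradient evaluations. We ask how far this rate can be improved when diameters, smoothness constants, multipliers, and noise are bounded by constants in the Euclidean and operator norms.

In high dimension, every randomized algorithm needs $\Omega(\varepsilon^{-4})$ evaluations, even without coupling constraints. With polynomially many linear coupling constraints it needs $\Omega(\varepsilon^{-8})$, even when the objective is convex-concave. Both bounds also apply to the number of samples when samples are reused across polynomially many evaluations. In that model we prove upper bounds that match up to logarithmic factors, once the leader's dimension $n$ is at least a constant multiple of $\log(1/\varepsilon)$. The sample complexity is $\tilde\Theta(\min\{n^2\varepsilon^{-2},\varepsilon^{-4}\})$ for any fixed number of constraints. With no limit on their number, it is $\tilde\Theta(\min\{n^2\varepsilon^{-2},n\varepsilon^{-4}\})$ for $n\le\varepsilon^{-4}$.

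## 1 Introduction

Min-max Stackelberg games [6] model zero-sum interactions in which a leader's commitment restricts what a follower may do. They arise in market equilibrium computation and, once policies are parameterized, in Markov games such as reach-avoid problems [7]. In a learning problem the payoffs are seen only through noisy observations, and we would like to know how many observations are needed.

The leader picks $x\in X\subset\mathbb R^n$. The follower then picks $y\in Y$ subject to $m$ **coupling constraints** $g(x,y)\ge0$, and receives $f(x,y)$ from the leader. The leader's problem is

$$\min_{x\in X}V(x),\qquad V(x)=\max_{y\in Y:\ g(x,y)\ge0}f(x,y).\tag{1}$$

Goktas, Prakash, and Greenwald [7] call the game **convex-concave** when the inner problem is concave and the **marginal function** $V$ is convex. Their Theorem 3.1 states that nested stochastic gradient descent ascent (SGDA) finds an $(\varepsilon+\delta,\delta)$-Stackelberg equilibrium with $\tilde O(\varepsilon^{-2}\delta^{-2})$ gradient evaluations, or $\tilde O(\varepsilon^{-1}\delta^{-2})$ if $V$ is strongly convex. At $\delta=\varepsilon$ these rates are $\varepsilon^{-4}$ and $\varepsilon^{-3}$.

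Problem (1) is convex, and the best lower bound we know of in the literature is the $\Omega(\varepsilon^{-2})$ inherited from stochastic convex optimization [13]. One might therefore suspect that the extra factor comes only from nesting two loops. We show that it does not.

**Contributions.** All of our results concern games normalized as in Assumption 1.

- Without coupling constraints, $\Omega(\varepsilon^{-4})$ evaluations are necessary once $n\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$ (Theorem 1). This is tight up to a constant factor.
- With $2n$ known linear coupling constraints and a convex-concave objective, $\Omega(\varepsilon^{-8})$ evaluations are necessary once $n\gtrsim\varepsilon^{-4}\log(1/\varepsilon)$. The bound is $\Omega(\varepsilon^{-6})$ when $V$ has a constant modulus of strong convexity (Theorem 2). So, to hold uniformly over this class, both rates of [7] must be at least squared, whatever the algorithm.
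- We give algorithms that reuse samples (Theorem 3), and obtain the tight bounds below.

The table shows the optimal number of samples, up to powers of $\log(n/\varepsilon)$, for algorithms allowed a sufficiently large polynomial number of evaluations in $n/\varepsilon$. It assumes $n\gtrsim\log(1/\varepsilon)$ and $\varepsilon\le\mu\le1/64$.

| Constraints | $V$ convex | $V$ $\mu$-strongly convex |
|---|---|---|
| any fixed $m\ge0$ | $\min\{n^2\varepsilon^{-2},\ \varepsilon^{-4}\}$ | $\min\{n^2\varepsilon^{-2},\ \mu^{-2}\varepsilon^{-2}\}$ |
| $m$ unrestricted | $\min\{n^2\varepsilon^{-2},\ n\varepsilon^{-4}\}$ for $n\le\varepsilon^{-4}$ | $\min\{n^2\varepsilon^{-2},\ n\mu^{-1}\varepsilon^{-3}\}$ for $n\le\mu^{-1}\varepsilon^{-3}$ |

Our construction builds on the way Risteski and Li [16] hide a linear function in approximately convex optimization. Appendix A discusses this and other related work, and Appendix B contains the proofs.

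## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The unit ball of $\mathbb R^n$ is $\mathbb B^n$, and $g_-$ is the componentwise negative part of $g$. We use the convex, nondecreasing function

$$H(r)=\begin{cases}0&r\le0,\\ r^2/2&0\le r\le1,\\ r-1/2&r\ge1.\end{cases}$$

Both $H$ and $H'$ are 1-Lipschitz, and $H(r)\ge r-1/2$.

**Mathematical Concepts.** A function is $L$-**smooth** if its gradient is $L$-Lipschitz. Bounds on the Hessian of a smooth function are meant almost everywhere. We use three published facts.

**(F1)** [2, Lemma 2.2] If $v$ is uniform on the unit sphere of $\mathbb R^n$, $e$ is a unit vector, and $0\le\beta<1$, then $\Pr[\langle v,e\rangle\ge\beta]\le e^{-n\beta^2/2}$.

**(F2)** [12, Section 3] Consider a convex-concave function on a product of compact convex sets of diameter $O(1)$, with unbiased stochastic gradients of second moment $O(1)$. After $T$ steps of projected SGDA with step size $\Theta(T^{-1/2})$, the average iterate has expected duality gap $O(T^{-1/2})$.

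**(F3)** [11] If $\pi$ is a log-concave probability density on $\mathbb B^n$ and $S_1,S_2,S_3$ is a measurable partition, then $\pi(S_3)\ge\operatorname{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}$. Moreover, consider a lazy reversible chain with conductance $\phi$, started from a density at most $M$ times its stationary density. After $T$ steps it is within total variation distance $\sqrt M(1-\phi^2/2)^T$ of stationarity.

## 3 Lower Bounds for Min-Max Optimization with Coupled Constraints

Throughout, $X=\mathbb B^n$ and $V^*=\min_XV$. The **Lagrangian** is $\mathcal L(x,y,\lambda)=f(x,y)+\langle\lambda,g(x,y)\rangle$.

**Convex-Concave Games.** We use a quantitative version of the assumptions of [7]. The notation $O(\cdot)$ hides dependence on the constant $C\ge1$ below, and on nothing else.

**Assumption 1.**
1. (Convex-concave game) $Y$ is compact, convex, and contained in a ball of radius $C$. Both $f$ and $g$ are concave in $y$, and $V$ is convex.
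2. (Smoothness) On $X\times Y$, the functions $f,g$ and their derivatives have norm at most $C$, and the derivatives are $C$-Lipschitz.
3. (Multipliers) For each $x$, some $y\in Y$ has $g(x,y)>0$, and the optimal multipliers lie in $\Lambda=\{\lambda\ge0:\|\lambda\|\le C\}$.
4. (Oracle) A **sample** is a pair of random functions $(\hat f,\hat g)$. At each point, their values and derivatives are unbiased and have second moments at most $C^2$.

By duality, $V(x)=\min_{\lambda\in\Lambda}\max_{y\in Y}\mathcal L(x,y,\lambda)$. Put $L=C+C^2$. Then $V$ is $L$-Lipschitz, and $\mathcal L(\cdot,y,\lambda)$ is $L$-smooth for $\lambda\in\Lambda$.

**Stackelberg Equilibrium.** As in [7], $(x,y)$ is an $(\varepsilon,\delta)$-**Stackelberg equilibrium** if $\|g(x,y)_-\|\le\delta$ and $V(x)-\delta\le f(x,y)\le V^*+\varepsilon$. In particular, $V(x)\le V^*+\varepsilon+\delta$.

Conversely, suppose $V(x)\le V^*+\varepsilon$. Apply (F2) to $\mathcal L(x,\cdot,\cdot)$, with multipliers of norm at most $C+1$. With any fixed probability below one, $O(\delta^{-2})$ evaluations give a $y$ with $f-(C+1)\|g_-\|\ge V(x)-\delta$. Since $f-C\|g_-\|\le V(x)$ always holds, $(x,y)$ is an $(\varepsilon+C\delta,\delta)$-Stackelberg equilibrium. We therefore concentrate on the leader's action.

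**Computation.** An algorithm may be randomized, and it knows the action spaces and the constants. It draws at most $N$ independent samples and makes at most $Q$ adaptive **evaluations**. An evaluation returns the values and derivatives of one chosen sample at one chosen point of $X\times Y$, feasible or not. The algorithm $\varepsilon$-**solves** a game if its output $x$ satisfies $V(x)\le V^*+\varepsilon$ with probability at least $2/3$.

Nested SGDA has $N=Q$. One may always assume $N\le Q$, so lower bounds on samples are also lower bounds on evaluations.

**Hard Games.** Fix $0<\varepsilon\le\mu\le1/64$ and put $R=\sqrt{\varepsilon/\mu}$. Given parameters $\alpha,\beta$ with $0<\beta\le\alpha/R\le1/8$, set

$$\tau=\frac{5\alpha\beta}{R}<\frac1{12},\qquad \nu=6\varepsilon\tau,\qquad K=\frac{\varepsilon}{\alpha\beta R}.$$

The game hides two unit vectors, $v\in\mathbb R^n$ and $u\in\mathbb R^d$. Let $S$ be the convex hull of $\alpha\mathbb B^n$ and the point $Rv$. Define

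$$t(x)=\frac{\langle v,x\rangle}{R},\qquad a(x)=H\Big(\frac{\operatorname{dist}(x,S)}{\alpha}\Big),\qquad a_0(x)=H\Big(\frac{\|x\|}{\alpha}-1\Big),$$

and

$$\begin{aligned}
U(x)&=\varepsilon\big[a(x)+H\big(2-a(x)-t(x)\big)\big],\\
q(x,y)&=a_0(x)+\tau H\big(t(x)/\tau+6\langle u,y\rangle-4\big)-\tfrac32\tau,\\
P(x,y)&=\varepsilon H\big(2-q(x,y)\big)+\tfrac\nu2\big(1-\|y-2u\|^2\big),\\
F(x,y)&=\tfrac\mu2\|x\|^2+U(x)-P(x,u)+P(x,y).
\end{aligned}\tag{2}$$

In the game with objective $F$ and $Y=\mathbb B^d$, the action $u$ is dominant for the follower. The marginal function is therefore $\frac\mu2\|x\|^2+U(x)$, which is convex.

An algorithm that does not know $v$ queries points almost orthogonal to it. At those points $U$ is radial, except in a small ball where it varies with $v$ by at most $\varepsilon\tau$. The last two terms of $F$ cancel this variation exactly, unless $\langle u,y\rangle\ge1/2$. So the leader must first find $u$. But $u$ is worth only about $\nu$ to the follower, and finding it takes about $\nu^{-2}$ samples.

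In the next two theorems, $0<\varepsilon\le\mu\le1/64$, $Q\ge1$, $k=\ln(100Q)$, and $n\ge128k$. The constants $c>0$ and $C$ are absolute. The choice $\mu=\varepsilon$ gives the bounds for convex $V$.

**Theorem 1.** *There is a family of games that satisfy Assumption 1, have no coupling constraints, and have a smooth, $\mu$-strongly convex marginal function, with the following property. Every algorithm that $\varepsilon$-solves all of them with $Q$ evaluations uses*

$$N\ge c\min\Big\{\frac{n^2}{k^2\varepsilon^2},\ \frac1{\mu^2\varepsilon^2}\Big\}$$

*samples. The follower's dimension is $\lceil16k\rceil$.*

Smoothness is what limits this bound: $F$ has curvature of order $K$, so we need $K\le1$. Coupling constraints let the follower hold a copy of $x$ magnified by a factor of order $1/\alpha$. This weakens the requirement to $\alpha^2K\le1$.

**Theorem 2.** *There is a family of games that satisfy Assumption 1, have a convex-concave objective and a $\mu$-strongly convex marginal function, and share the same $2n$ noiseless linear coupling constraints, with the following property. Every algorithm that $\varepsilon$-solves all of them with $Q$ evaluations uses*

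$$N\ge c\min\Big\{\frac{n^2}{k^2\varepsilon^2},\ \frac{n}{k\mu\varepsilon^3},\ \frac1{\mu^2\varepsilon^6}\Big\}$$

*samples. The follower's dimension is $O(n)$.*

Taking $Q=\lceil\varepsilon^{-8}\rceil$ gives the bounds on evaluations stated in the introduction. In both theorems the only noise is a Gaussian linear term in the follower's action. Both remain true if an evaluation reveals the sample on an infinitesimal neighborhood of the query, so higher derivatives do not help. Without coupling, a convex-concave objective needs only $O(\varepsilon^{-2})$ evaluations, by (F2).

**Remark 1 (Normalization).** Theorem 2 rules out the rates of [7] as bounds whose constants depend only on the quantities in Assumption 1. It does not rule out extra polynomial factors in $n$ or $m$. Such factors would appear, for example, if $\nabla g$ were measured in the Frobenius norm.

## 4 Algorithms for Convex-Concave Min-Max Stackelberg Games

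Although Theorem 1 matches the exponent stated in [7], we cannot use that analysis as the upper bound.

**Remark 2 (Inexact followers).** Take the game of Theorem 1 with $\mu=\varepsilon$ and $n\ge2k/\varepsilon$. At $x=0$, the action $y=0$ is a $\delta$-best response for $\delta=135\varepsilon^2$. Every sample has $\nabla_x\hat f(0,0)=0$, and yet $V(0)>V^*+\varepsilon$. Gradient descent driven by a $\delta$-saddle-point oracle can thus stall forever at an error of order $\sqrt\delta$, rather than $\delta$.

**Algorithms.** We use three methods. The first estimates the gradient of the Moreau envelope of $V$, by running SGDA for every multiplier in a net on one shared batch of samples. The second estimates the gradient of a local average of $V$. Both feed a multilevel estimator into stochastic gradient descent. The third runs simulated annealing on an estimate of $V$ built from a single batch.

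**Theorem 3.** *Let Assumption 1 hold, and let $0<\varepsilon\le\mu\le1/64$. Suppose that $V$ is $\mu$-strongly convex, or that $V$ is merely convex and $\mu=\varepsilon$. Then the game can be $\varepsilon$-solved with each of the following budgets.*

1. *$N=O\big((m+1)\mu^{-2}\varepsilon^{-2}\log(1/\varepsilon)\big)$ and $Q=\varepsilon^{-O(m+1)}$. If $m=0$, then $N=Q=O(\mu^{-2}\varepsilon^{-2})$.*
2. *$N=O\big(n\mu^{-1}\varepsilon^{-3}\log^3(n/\varepsilon)\big)$ and $Q=\operatorname{poly}(n/\varepsilon)$, for any $m$.*
3. *$N=O\big(n^2\varepsilon^{-2}\log(n/\varepsilon)\big)$ and $Q=\operatorname{poly}(n/\varepsilon)$, for any $m$.*

Theorems 1–3 give the table in the introduction. For its first row with $m\ge1$, add constant, inactive constraints to the games of Theorem 1.

We leave two questions open. For unrestricted $m$ and $n>\varepsilon^{-4}$, our bounds for convex $V$ are $\varepsilon^{-8}$ and $n\varepsilon^{-4}$, and they do not match. For fixed $m\ge1$, we show that $\tilde O(\varepsilon^{-4})$ samples suffice, but not that $\tilde O(\varepsilon^{-4})$ evaluations do.

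## 5 Application: Zero-Sum Markov Stackelberg Games

Any game above is a zero-sum Markov Stackelberg game with the single state $1$, any discount factor $\gamma\in(0,1)$, reward $(1-\gamma)f$, and constraint $g$. Under the bilinear policies $\pi_x(s)=xs$ and $\pi_y(s)=ys$, the cumulative payoff is $f$ and the marginal function is $V$. Letting each transition supply one sample of the reward gives the following.

**Corollary 1.** *The bounds of Theorems 1 and 2 apply to the number of observed transitions in convex-concave zero-sum Markov Stackelberg games with smooth rewards, even with one state and bilinear policies.*

These rewards have Lipschitz gradients. They are not twice continuously differentiable, which Assumption 4 of [7] additionally requires.

## References

[1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

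[3] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. COLT, 2015.

[4] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.

[5] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[6] D. Goktas, A. Greenwald. Convex-concave min-max Stackelberg games. NeurIPS, 2021.

[7] D. Goktas, A. Prakash, A. Greenwald. Convex-concave zero-sum Markov Stackelberg games. arXiv:2401.12437.

[8] Y. Hu, J. Wang, X. Chen, N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084.

[9] K. Ji, Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. arXiv:2102.03926.

[10] A. Kalai, S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 2006.

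[11] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

[12] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

[13] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418.

[15] H. Rafique, M. Liu, Q. Lin, T. Yang. Weakly-convex–concave min–max optimization: Provable algorithms and applications in machine learning. *Optimization Methods and Software*, 2022.

[16] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

[17] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

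[18] J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662.

[19] I. Tsaknakis, M. Hong, S. Zhang. Minimax problems with coupled linear constraints: Computational complexity and duality. *SIAM Journal on Optimization*, 2023.

[20] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[21] W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.

## A Related Work

Goktas and Greenwald [6] study min-max Stackelberg games with exact oracles, and Goktas, Prakash, and Greenwald [7] introduce the stochastic setting considered here. Tsaknakis, Hong, and Zhang [19] prove NP-hardness under linear coupling constraints, without assuming that $V$ is convex.

The closest techniques are those of Risteski and Li [16]. They minimize a convex function from values corrupted by a bounded adversarial error. They show that, up to logarithmic factors, polynomially many queries can tolerate an error of $\max\{\varepsilon/n,\varepsilon^2/\sqrt n\}$ and no more. The first threshold is attained by the annealing method of Belloni et al. [3], which builds on [10], and the second by smoothing. Our rates $n^2\varepsilon^{-2}$ and $n\varepsilon^{-4}$ are the inverse squares of these thresholds.

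We borrow from that work the idea of concealing a linear function behind a radial one, as well as both algorithmic templates. Our lower bounds must additionally realize the concealment inside a uniformly smooth game with an exactly convex marginal function and unbiased gradients. This requirement produces the exponents 4 and 8. Our upper bounds must work with estimates that are accurate only pointwise. Shamir [17] proves an $n^2\varepsilon^{-2}$ lower bound for stochastic convex optimization without gradients.

Wu, Gu, and Yang [20] prove an $\Omega(\varepsilon^{-6})$ bound for zero-respecting stochastic methods in nonconvex-concave problems. Related bounds cover variance reduction [18] and strongly concave inner problems [21]. These results concern stationary points of nonconvex marginal functions. Ji and Liang [9] give lower bounds for bilevel problems with a convex overall objective, using exact oracles and a strongly convex lower level.

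Lemma 5 is a standard use of multilevel Monte Carlo [5, 8, 14], which Asi et al. [1] applied to Moreau envelopes. Convexifying a min-max problem with a proximal term is also standard [15]. Paing and Jacot [14] prove that the multilevel rate is optimal in a model where the price of gradient accuracy is postulated. Theorem 1 derives such a price from the game.

## B Omitted Proofs

### B.1 Properties of the Hard Games

**Lemma 1 (Regularity).**

1. *$U$ is convex, $(\varepsilon/\alpha)$-Lipschitz, and $5K$-smooth.*
2. *$P$ is smooth, with $\|\nabla_xP\|\le2\varepsilon/\alpha$, $\|\nabla^2_{xx}P\|\le6K$, and $\|\nabla^2_{xy}P\|,\|\nabla^2_{yy}P\|\le1$. For $\|y\|\le1$, also $\|\nabla_yP\|\le4\nu$.*
3. *$\nabla^2P\preceq\operatorname{diag}(8\varepsilon\alpha^{-2}I_n,\,0)$. For $\|x\|\ge5\alpha$, we have $P(x,y)=\frac\nu2(1-\|y-2u\|^2)$.*
4. *$F$ is concave in $y$, and $\max_{\|y\|\le1}F(x,y)=F(x,u)=\frac\mu2\|x\|^2+U(x)$.*

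*Proof.* (1) The function $\alpha a$ is the Moreau envelope of $\operatorname{dist}(\cdot,S)$ with parameter $\alpha$. Hence $a$ is convex, $\alpha^{-1}$-Lipschitz, and $\alpha^{-2}$-smooth, and the same holds for $a_0$.

The map $(a,t)\mapsto a+H(2-a-t)$ is convex and nondecreasing in $a$, so $U$ is convex. Its gradient is $\varepsilon[(1-H')\nabla a-H'v/R]$. Since $R\ge\alpha$, this has norm at most $\varepsilon/\alpha$ and Lipschitz constant at most $5\varepsilon/\alpha^2$. Finally, $\varepsilon/\alpha^2\le K$ because $\beta R\le\alpha$.

(2) The function $q$ is jointly convex, and

$$\|\nabla_xq\|\le\frac2\alpha,\quad\|\nabla_yq\|\le6\tau,\quad\|\nabla^2_{xx}q\|\le\frac1{\alpha^2}+\frac1{\tau R^2},\quad\|\nabla^2_{xy}q\|\le\frac6R,\quad\|\nabla^2_{yy}q\|\le36\tau.$$

The gradient bounds follow. The three Hessian blocks of $P$ have norms at most

$$\frac{5\varepsilon}{\alpha^2}+\frac K5,\qquad\frac{(60\beta+6)\varepsilon}{R},\qquad36\varepsilon(\tau^2+\tau)+\nu.$$

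The claim follows from $\varepsilon/R=\sqrt{\mu\varepsilon}\le1/64$ and $\tau<1/12$.

(3) The function $h(r)=H(2-r)$ is nonincreasing and 1-smooth. By convexity of $q$, for $\omega=(x,y)$ and any increment $\Delta$,

$$h(q(\omega+\Delta))\le h(q(\omega))+h'(q(\omega))\langle\nabla q(\omega),\Delta\rangle+\tfrac12\langle\nabla q(\omega),\Delta\rangle^2.$$

Therefore

$$\Delta^\top\nabla^2P\,\Delta\le8\varepsilon\alpha^{-2}\|\Delta_x\|^2+(72\varepsilon\tau^2-\nu)\|\Delta_y\|^2,$$

and $72\varepsilon\tau^2\le\nu$. If $\|x\|\ge5\alpha$, then $a_0(x)\ge7/2$, so $q>2$ and the first term of $P$ vanishes.

(4) Concavity follows from (3). Let $w=\langle u,y\rangle\le1$. Since $|q(x,u)-q(x,y)|\le6\tau(1-w)$,

$$P(x,y)-P(x,u)\le\nu(1-w)+\tfrac\nu2\big(1-(2-w)^2\big)=-\tfrac\nu2(1-w)^2\le0.\qquad\blacksquare$$

Call $x\in\mathbb R^n$ **blind** if $|\langle v,x\rangle|<\beta\max\{\|x\|,\alpha\}$. Call $y\in\mathbb R^d$ **blind** if $\langle u,y\rangle<1/2$. Both conditions are open. If $x$ is blind, then so is $\theta x$ for $\theta\in[0,1]$.

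**Lemma 2 (Blind Points).** *Let $P_0(x,y)=\varepsilon H(2-a_0(x)+\frac32\tau)-\frac\nu2(3+\|y\|^2)$, which depends on neither $u$ nor $v$. If $x$ and $y$ are blind, then*

$$U(x)-P(x,u)=\varepsilon a_0(x),\qquad P(x,y)=P_0(x,y)+2\nu\langle u,y\rangle,\qquad F(x,u)>F(Rv,u)+\varepsilon/3.$$

*Proof.* We first show that $a(x)=a_0(x)$. Both vanish if $\|x\|\le\alpha$. Otherwise let $e=x/\|x\|$. Since $\langle e,Rv\rangle<\beta R\le\alpha$, the set $S$ lies in the halfspace $\langle e,\cdot\rangle\le\alpha$. It also contains $\alpha e$. Thus $\operatorname{dist}(x,S)=\|x\|-\alpha$.

Suppose $\|x\|\le5\alpha$, so that $|t(x)|<\tau$. The argument of $H$ in the definition of $q$ exceeds $1$ at $(x,u)$ and is negative at $(x,y)$. Hence $q(x,u)=a_0(x)+t(x)$ and $q(x,y)=a_0(x)-\frac32\tau$, which gives both identities. Moreover, $U(x)\ge\varepsilon(\frac32-t(x))>\frac{17}{12}\varepsilon$.

Suppose $\|x\|>5\alpha$. Then $a_0(x)=\|x\|/\alpha-\frac32$ and $|t(x)|\le\|x\|/(64\alpha)$, so $a_0(x)+t(x)>2$. The terms $H(2-\cdots)$ in $U$, $P$, and $P_0$ all vanish. Both identities follow, and $U(x)\ge\frac72\varepsilon$.

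In both cases $F(x,u)\ge U(x)>\frac43\varepsilon$, whereas $F(Rv,u)=\frac\mu2R^2+\varepsilon H(1)=\varepsilon$. $\blacksquare$

The next lemma covers both families of games. The follower's action has a block $y\in\mathbb B^d$, and possibly other blocks.

**Lemma 3 (Indistinguishability).** *Let $k=\ln(100Q)$, $d=\lceil16k\rceil$, and $n\beta^2\ge2k$. Consider games indexed by $(u,v)$, with common action spaces and common noiseless constraints. Let their samples be $\hat f=f+3\langle\xi,y\rangle$ with $\xi\sim\mathcal N(0,I_d/d)$. Suppose that:*

1. *$V(x)=3F(x,u)$.*
2. *Each query point determines, independently of $(u,v)$, at most two vectors in $\mathbb R^n$. Whenever these vectors and $y$ are blind, $f=f_0+6\nu\langle u,y\rangle$ near the query, where $f_0$ does not depend on $(u,v)$.*

*Then no algorithm with $Q$ evaluations and $N\le1/(64\nu^2)$ samples $\varepsilon$-solves all of these games.*

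*Proof.* Draw $u$ and $v$ independently and uniformly from their spheres. Put $Z_i=2\nu u+\xi_i$ for $i\le N$. Consider a simulated run in which every evaluation of sample $i$ is answered using $f_0+3\langle Z_i,y\rangle$. If all of its queries are blind, it coincides with the real run that uses the same randomness. If its output is also blind, then $V(x)>V^*+\varepsilon$ by Lemma 2.

The simulated run is independent of $v$. By (F1), the probability that one of its at most $2Q+1$ vectors in $\mathbb R^n$ is not blind is at most $2(2Q+1)e^{-k}\le0.06$.

Let $E$ be the event that some simulated query has $\langle u,y\rangle\ge1/2$. Compare with the null law under which $Z_i=\xi_i$. There the simulation is independent of $u$, so $\Pr_0[E]\le Qe^{-d/8}$ by (F1). The likelihood ratio between the two joint laws of $(u,Z_1,\dots,Z_N)$ has second moment $e^{4\nu^2dN}\le e^{d/16}$ under the null law. By Cauchy–Schwarz,

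$$\Pr[E]\le\sqrt{Qe^{-d/16}}\le0.1.$$

The success probability, averaged over $(u,v)$, is therefore at most $0.16$. $\blacksquare$

### B.2 Lower Bounds

*Proof of Theorem 1.* Take $d=\lceil16k\rceil$, $Y=\mathbb B^d$, $f=3F$, and the samples of Lemma 3. Choose

$$\beta^2=\max\{\mu,\,2k/n\}\le\tfrac1{64},\qquad\alpha=\beta R.$$

Then $\alpha^2\ge\varepsilon$, so $K\le1$ and $\varepsilon/\alpha\le1$. By Lemma 1, Assumption 1 holds with an absolute constant, and $V=3F(\cdot,u)$ is smooth and $\mu$-strongly convex.

By Lemma 2, Lemma 3 applies with the single vector $x$ and with $f_0=3(\frac\mu2\|x\|^2+\varepsilon a_0+P_0)$. Since $\nu=30\varepsilon\beta^2$, the bound follows. $\blacksquare$

In the setting of Remark 2 we have $\nu=30\varepsilon^2$. The origin is blind, so $\nabla_x\hat f(0,0)=\nabla_xf_0(0,0)=0$ and $V(0)>V^*+\varepsilon$. Also $V(0)-f(0,0)=\frac92(\nu-\varepsilon\tau)\le135\varepsilon^2$. This proves the remark.

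*Proof of Theorem 2.* Take $d=\lceil16k\rceil$, and choose

$$\beta^2=\max\{\mu\varepsilon^3,\,2k/n\},\qquad\alpha=\max\{\varepsilon,\,\beta R\}.$$

Then $\beta\le\alpha/R\le1/8$ and $\varepsilon/\alpha\le1$. Since $\beta R\ge\varepsilon^2$, we also have $\alpha^2K=\varepsilon\alpha/(\beta R)\le1$.

*Step 1: splitting $F$ into a convex and a concave part.* Let $\ell=40\varepsilon/\alpha\le40$, and define

$$\chi(x)=200\varepsilon H\Big(\frac{\|x\|}{5\alpha}\Big),\qquad\Psi(x,y)=P(x,y)-\chi(x),\qquad W(x)=U(x)-\Psi(x,u).$$

Then $F=\frac\mu2\|x\|^2+W+\Psi$. For $\|x\|<5\alpha$ we have $\nabla^2\chi=8\varepsilon\alpha^{-2}I$. For $\|x\|\ge5\alpha$, Lemma 1(3) gives

$$\Psi(x,y)=\tfrac\nu2\big(1-\|y-2u\|^2\big)+100\varepsilon-\ell\|x\|.\tag{3}$$

Together with the Hessian bound in Lemma 1(3), this shows that the smooth function $\Psi$ has a negative semidefinite Hessian almost everywhere. So $\Psi$ is jointly concave.

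Along any line, the slopes of a concave function lie between their limits at infinity. By (3), $\Psi(\cdot,y)$ is therefore $\ell$-Lipschitz. It follows that $W$ is convex and 41-Lipschitz. By Lemma 2, at blind points $W$ equals the radial function $W_0=\varepsilon a_0+\chi$.

*Step 2: conjugating the convex part.* Let

$$W^\sharp(p)=\max_{x\in\mathbb R^n}\big\{\langle p,x\rangle-W(x)-\tfrac12\|x\|^2\big\},$$

and define $W_0^\sharp$ from $W_0$ in the same way. The function $W^\sharp$ is convex and 1-smooth. For $x\in X$,

$$\max_{\|p\|\le42}\big\{\langle p,x\rangle-W^\sharp(p)\big\}=W(x)+\tfrac12\|x\|^2,\tag{4}$$

with the maximum attained at $p=x+\nabla W(x)$.

If $p$ is blind, then $W^\sharp(p)=W_0^\sharp(p)$. Indeed, $W_0$ is a nondecreasing function of the norm, so the maximizer defining $W_0^\sharp(p)$ is $\theta p$ for some $\theta\in[0,1]$. This point is blind, so $W=W_0$ near it. It is thus a local maximizer, and by concavity a global one, in the definition of $W^\sharp(p)$. In particular, $W^\sharp$ and its gradient vanish at $0$.

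*Step 3: the game.* The follower chooses $(y,p,s,r,\rho)\in\mathbb R^d\times(\mathbb R^n)^3\times\mathbb R$ from

$$Y=\{\|y\|\le1,\ \ \|p\|\le42,\ \ \|s\|\le1,\ \ \|r\|\le\rho\le2\}.$$

Writing $z=5\alpha s$, define

$$\begin{aligned}
f&=3\Big[\tfrac\mu2\|x\|^2+\langle p,x\rangle-W^\sharp(p)+\Psi(z,y)-\ell\rho-\tfrac12\big(\|z\|^2+10\alpha\rho+\rho^2\big)\Big],\\
g&=(r-x+z,\ \ r+x-z)\in\mathbb R^{2n}.
\end{aligned}$$

Use the samples of Lemma 3. The objective is convex in $x$ and concave in the follower's action.

*Step 4: the marginal function.* Feasibility implies $\rho\ge\|r\|\ge\|x-z\|$. Hence

$$\Psi(z,y)-\ell\rho\le\Psi(x,y),\qquad\|x\|^2\le(\|z\|+\rho)^2\le\|z\|^2+10\alpha\rho+\rho^2.$$

Let $z$ be the projection of $x$ onto $5\alpha\mathbb B^n$, let $r_i=|x_i-z_i|$, and let $\rho=\|x-z\|$. This choice is feasible and makes all of these inequalities tight, using (3) when $\|x\|>5\alpha$. With (4), the maximum of $f$ over feasible $(p,s,r,\rho)$ is therefore $3F(x,y)$. Lemma 1(4) gives $V=3F(\cdot,u)$, which is $\mu$-strongly convex.

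*Step 5: the constants.* The Hessian of $s\mapsto\Psi(5\alpha s,y)$ has norm at most $25\alpha^2(6K+8\varepsilon\alpha^{-2})=O(1)$. The remaining derivatives of $f$, and its values, are $O(1)$ by Lemma 1 and Steps 1 and 2. The constant Jacobian of $g$ has operator norm at most $2$.

Let $e=(e',e'')\in\mathbb R^{2n}_+$ be a unit vector. The choice $s=0$, $r_i=|x_i|+\max\{e'_i,e''_i\}$, and $\rho=2$ is allowed by $Y$ and gives $g\ge e$. Taking $e>0$ proves Slater's condition. If $\lambda$ is an optimal multiplier at $x$, then

$$V(x)=\max_Y\mathcal L(x,\cdot,\lambda)\ge-\sup|f|+\langle\lambda,e\rangle$$

for all such $e$. So $\|\lambda\|\le2\sup|f|=O(1)$, and Assumption 1 holds with an absolute constant.

*Step 6: the bound.* By Step 2 and Lemma 2, Lemma 3 applies with the two vectors $p$ and $z$. Here $f_0$ is obtained from $f$ by replacing $W^\sharp$ with $W_0^\sharp$ and $P$ with $P_0$. Finally,

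$$\nu^2=900\,\varepsilon^2\beta^2\max\{\mu\varepsilon,\beta^2\}\le900\max\Big\{\frac{4k^2\varepsilon^2}{n^2},\ \frac{2k\mu\varepsilon^3}{n},\ \mu^2\varepsilon^6\Big\}.\qquad\blacksquare$$

### B.3 Upper Bounds

**Lemma 4 (Value Estimates).** *For $\delta,\zeta\in(0,\frac12]$, a batch of $O(\delta^{-2}\log(1/\zeta))$ samples determines a function $\hat V:X\to[-C,C]$ such that $\Pr[|\hat V(x)-V(x)|>\delta]\le\zeta$ for each fixed $x$. Computing $\hat V(x)$ takes one evaluation per sample.*

*Proof.* Run SGDA on $\mathcal L(x,\cdot,\cdot)$ over $Y\times\Lambda$ for $O(\delta^{-2})$ steps. At the average iterate, $\mathcal L$ differs from $V(x)$ by at most the duality gap. Estimate $\mathcal L$ there with $O(\delta^{-2})$ further samples. By (F2) and Markov's inequality, the total error is at most $\delta$ with probability at least $3/4$. Take the median of $O(\log(1/\zeta))$ independent repetitions, and clip it to $[-C,C]$. $\blacksquare$

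**Lemma 5 (Multilevel Gradient Descent).** *Let $h$ be differentiable, $O(1)$-Lipschitz, and $(\mu/2)$-strongly convex on a ball contained in $X$. Let $J=\lceil\log_2(1/\sqrt{\mu\varepsilon})\rceil$ and $N_0\le\dots\le N_J$. Suppose that, at any $x$, $N_j$ fresh samples give an estimate $G_j$ with $\mathbb E\|G_j-\nabla h(x)\|^2=O(4^{-j})$. Then one can find $\bar x$ with $\mathbb Eh(\bar x)-\min h=O(\varepsilon)$, using an expected number of samples*

$$O\Big(\frac1{\mu\varepsilon}\Big(\sum_{j=0}^J2^{-j}\sqrt{N_j}\Big)^2\Big).$$

*Proof.* Put $p_j=2^{-j}\sqrt{N_0/N_j}$ and $A=\sum_j2^{-j}\sqrt{N_j/N_0}$. Use the estimator

$$G=G_0+\sum_{j=1}^J\frac{B_j}{p_j}(G_j-G'_{j-1}),$$

where $B_j$ is Bernoulli with mean $p_j$, $G'_{j-1}$ is a copy of $G_{j-1}$, and all of these variables are independent. A difference is computed only if $B_j=1$. The estimator has squared bias $O(\mu\varepsilon)$, second moment $O(1+\sum_j4^{-j}/p_j)=O(A)$, and expected cost $O(N_0A)$.

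Run projected gradient descent with $G$ and step sizes $8/(\mu(i+1))$ for $i=1,\dots,T$. Let $x^*$ minimize $h$, and let $D_i=\mathbb E\|x_i-x^*\|^2$. The inner product of the bias with $x_i-x^*$ is at most $\frac\mu8\|x_i-x^*\|^2+O(\varepsilon)$ in absolute value. Expanding $D_{i+1}$ and using strong convexity gives

$$\mathbb Eh(x_i)-h(x^*)\le\frac\mu{16}\big[(i-1)D_i-(i+1)D_{i+1}\big]+O\Big(\varepsilon+\frac A{\mu(i+1)}\Big).$$

Multiply by $i$ and sum, so that the first term telescopes. The average of the iterates with weights proportional to $i$ has expected error $O(\varepsilon+A/(\mu T))$. Take $T=\lceil A/(\mu\varepsilon)\rceil$. $\blacksquare$

*Proof of Theorem 3.* If $V$ is merely convex, add $\frac\varepsilon2\|x\|^2$ to $f$. It suffices to reach error $O(\varepsilon)$, since $\varepsilon$ can be rescaled by a constant. In Parts 1 and 2 we bound the error and the cost in expectation. Markov's inequality then gives fixed budgets and success probability $2/3$. At level $j$ we write $\eta=2^{-j-1}$.

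*Part 1.* For $z\in X$, define $M(z)=\min_{x\in X}\{V(x)+L\|x-z\|^2\}$, with minimizer $x_z$. By the standard properties of Moreau envelopes, $M$ is $(\mu/2)$-strongly convex, $\min_XM=V^*$, and $\nabla M(z)=2L(z-x_z)$.

Let $\Gamma$ be an $\eta^2$-net of $\Lambda$ with at most $(1+2C\eta^{-2})^m$ points. For each $\lambda\in\Gamma$, the function $\mathcal L(x,y,\lambda)+L\|x-z\|^2$ is convex-concave. Run SGDA on each of these functions, using the same batch of $\eta^{-4}$ samples, and let $x_\lambda$ be the leader's average iterate.

Let $\lambda$ be a net point closest to a fixed optimal multiplier at $x_z$. This choice does not depend on the batch. Weak duality and (F2) give

$$\begin{aligned}
\mathbb E\big[V(x_\lambda)+L\|x_\lambda-z\|^2\big]&\le\mathbb E\big[\max_y\mathcal L(x_\lambda,y,\lambda)+L\|x_\lambda-z\|^2\big]\\
&\le\max_y\mathcal L(x_z,y,\lambda)+L\|x_z-z\|^2+O(\eta^2)\le M(z)+O(\eta^2).
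\end{aligned}$$

Apply Lemma 4 to a second batch, with $\delta=\eta^2$ and $\zeta=\eta^2/|\Gamma|$. Let $\hat x$ be the candidate that minimizes $\hat V(x)+L\|x-z\|^2$. All candidates' values are accurate to $\eta^2$, except with probability $\eta^2$. Hence

$$\mathbb E\big[V(\hat x)+L\|\hat x-z\|^2\big]\le M(z)+O(\eta^2).\tag{5}$$

By strong convexity, $\mathbb E\|\hat x-x_z\|^2=O(\eta^2)$. So Lemma 5 applies to $M$, with $G_j=2L(z-\hat x)$ and $N_j=O((m+1)(j+1)16^j)$. One more application of (5), at level $J$ and at the resulting point, gives an action with $\mathbb EV\le V^*+O(\varepsilon)$.

This proves the bound on $N$. Each sample is evaluated at most $|\Gamma|=\varepsilon^{-O(m)}$ times. If $m=0$, there is one candidate and no second batch is needed. Then $N_j=O(16^j)$ and each sample is evaluated once.

*Part 2.* On $(1-\varepsilon)X$, let $h(x)$ be the average of $V$ over $x+\varepsilon\mathbb B^n$. Then $h$ is $\mu$-strongly convex, $h\ge V$, and $\min h\le V^*+2L\varepsilon$. For $e$ uniform on the unit sphere, $\nabla h(x)=\frac n\varepsilon\mathbb E[V(x+\varepsilon e)e]$ [4].

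Take one batch from Lemma 4, with $\delta=\eta\varepsilon/\sqrt n$ and $\zeta=\delta^2$. Let $G_j$ be the average of $\frac n\varepsilon\hat V(x+\varepsilon e)e$ over $\lceil n^2/(\varepsilon\eta)^2\rceil$ independent directions. Given the batch, its variance is $O(\eta^2)$.

Write $\Delta(e)=(\hat V-V)(x+\varepsilon e)$. Since $\mathbb E[ee^\top]=I/n$, Cauchy–Schwarz bounds the squared conditional bias by

$$\frac{n^2}{\varepsilon^2}\big\|\mathbb E_e[\Delta(e)e]\big\|^2\le\frac n{\varepsilon^2}\mathbb E_e[\Delta(e)^2].$$

Its expectation over the batch is $O(n\delta^2/\varepsilon^2)=O(\eta^2)$. So Lemma 5 applies with $N_j=O(4^jn\varepsilon^{-2}\log(n/\varepsilon))$, which gives the claim.

*Part 3.* Let $I=\lceil Cn/\varepsilon\rceil$, $b_i=i/C$, and $\delta=1/b_I\le\varepsilon/n$. Take one batch from Lemma 4, with $\zeta$ chosen below. Start from a uniform point of $X$. For $i=1,\dots,I$, make $T$ steps of the lazy Metropolis walk for the density proportional to $e^{-b_i\hat V}$ on $X$. Proposals are uniform in a ball of radius $\delta$. Output the last point.

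Call $x$ *bad* if $|\hat V(x)-V(x)|>\delta$. Let $\tilde V$ equal $V$ at bad points and $\hat V$ elsewhere. We first analyze the walk with $\tilde V$ in place of $\hat V$. Let $\pi_i\propto e^{-b_iV}$ and $\tilde\pi_i\propto e^{-b_i\tilde V}$. Both $\tilde\pi_i/\pi_i$ and $\tilde\pi_{i-1}/\tilde\pi_i$ lie in $[e^{-2},e^2]$.

*Mixing.* A proposal inside $X$ is accepted with probability at least $e^{-L-2}$. A proposal $x+\delta w$ with $w\in\mathbb B^n$ lies in $X$ whenever $\langle x,w\rangle\le-\delta\|x\|/2$. This has probability at least $\frac12-\frac12\sqrt n\,\delta\ge\frac13$.

If $\|x-x'\|\le\delta/(6n)$, the two proposal balls share at least a fraction $(1-\frac1{6n})^n\ge\frac56$ of their volume. So the transition laws from $x$ and $x'$ have total variation distance at most $1-c_0$, for a constant $c_0>0$.

Given a cut of $X$, let $S_1$ and $S_2$ be the points on its two sides that cross it with probability less than $c_0/2$. Then $\operatorname{dist}(S_1,S_2)\ge\delta/(6n)$. By reversibility, the flow across the cut is at least $c_0/4$ times the mass of the remaining set $S_3$.

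If either $S_1$ or $S_2$ has less than half the mass of its side, then $S_3$ has at least half the mass of the smaller side. Otherwise, apply (F3) to $\pi_i$ and compare with $\tilde\pi_i$. In both cases the conductance is $\Omega(\delta/n)$. By (F3), $T=O(n^2\delta^{-2}\log I)$ steps take $\tilde\pi_{i-1}$ to within total variation distance $1/(100I)$ of $\tilde\pi_i$.

*Avoiding bad points.* Except with probability $1/100$, the $\tilde V$-run can thus be coupled with an ideal run. In the ideal run, stage $i$ starts exactly from $\tilde\pi_{i-1}$ and the output has law $\tilde\pi_I$.

Every state of ideal stage $i$ has density at most $e^4\pi_i$. Every proposal has density at most $e^{4+L}\pi_i$ on $X$. Since $\pi_i$ does not depend on the batch, the expected $\pi_i$-mass of the bad set is at most $\zeta$. The ideal run therefore meets a bad point with probability $O(IT\zeta)$. This is at most $1/100$ for a suitable $\zeta=1/\operatorname{poly}(n/\varepsilon)$. Outside these two events, the actual run agrees with the ideal one.

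*Accuracy.* Let $Z(b)=\int_Xe^{-b(V-V^*)}$, and let $x^*$ minimize $V$. Substituting $x=x^*+w/b$ and using convexity shows that $b^nZ(b)$ is nondecreasing. Hence

$$\mathbb E_{\pi_I}[V-V^*]=-(\ln Z)'(b_I)\le n/b_I\le\varepsilon,$$

and so $\mathbb E_{\tilde\pi_I}[V-V^*]\le e^2\varepsilon$. By Markov's inequality, the actual output has error $O(\varepsilon)$ with probability at least $2/3$. The algorithm uses $N=O(n^2\varepsilon^{-2}\log(n/\varepsilon))$ samples and $O(ITN)$ evaluations. $\blacksquare$
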